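# The Limits of Convexity in Bayes Optimal Linear Discriminant Analysis with Unequal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamsici and Martinez showed that the Bayes error of a one-dimensional projection of $C$ equally likely homoscedastic Gaussian classes is convex once the order of the projected means is fixed. We determine how much of this result survives when the class priors differ by a factor of at most $\kappa$. For any fixed order, the error is within an explicit factor $\rho(\kappa)$ of a convex function, whatever the number of classes and the dimension. It can be minimized within this factor in polynomial time, up to an exponentially small additive term. We then prove that the factor is optimal for every $\kappa>1$. Any fixed factor strictly between $1$ and $\rho(\kappa)$ requires, in the worst case, dividing a single order into $2^{\Theta(C)}$ convex regions. Attaining such a factor is NP-hard when $C$ and the dimension are part of the input, even if the order of the Bayes optimal projection is given. Finally, $\rho(\kappa)-1\sim\frac12\ln\kappa$ as $\kappa\to1$, and $\rho(\kappa)\sim\sqrt{2\ln\kappa/\ln\ln\kappa}$ as $\kappa\to\infty$.

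**Index terms:** Linear discriminant analysis, Bayes error, class imbalance, convex optimization, hardness of approximation.

## 1 Introduction

Many problems in pattern recognition call for a single linear feature that separates $C$ classes. For two Gaussian classes with a common covariance matrix, Fisher's discriminant is the best such feature. With more classes, classical Linear Discriminant Analysis (LDA) can be far from optimal. Hamsici and Martinez [9] solved this problem for equal priors. They showed that the directions which put the projected means in a given order form a convex region, and that the Bayes error is convex on it. The optimal feature is thus found by solving one convex problem for each order.

This result places all the difficulty in the choice of the order. That is useful, because an order is often available. It may be prescribed, as with the stages of a disease, or taken from a cheaper algorithm, as proposed in [9, Section 4.3]. In such applications, however, the classes are seldom equally likely. Equal priors are adopted in [9] as a notational convenience, and one would like to know whether they can be dropped.

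In this paper, we show that they cannot, and we find the exact cost of dropping them. Let $\phi$ and $\Phi$ be the standard Normal density and distribution function. Two unit-variance classes with weights $\kappa\ge1$ and $1$, whose means are $\delta$ apart, have Bayes error

$$e_\kappa(\delta)=\kappa\,\Phi\Big(-\frac\delta2-\frac{\ln\kappa}{\delta}\Big)+\Phi\Big(-\frac\delta2+\frac{\ln\kappa}{\delta}\Big),\qquad e_\kappa(0)=1 .$$

Define

$$\rho(\kappa)=\sup_{\delta>0,\ 0<\theta<1}\ \frac{e_\kappa(\theta\delta)}{1-\theta+\theta\,e_\kappa(\delta)} . \tag{1}$$

Although (1) involves only two classes, it governs the fixed-order problem for any number of classes whose priors differ by a factor of at most $\kappa$. One convex region per order gives the factor $\rho(\kappa)$, and this leads to a polynomial-time algorithm. For a smaller factor, exponentially many regions are needed and the problem is NP-hard. Since $\rho(\kappa)=1$ only for $\kappa=1$, the case solved in [9] is the only bound on the imbalance under which knowing the order makes the exact problem tractable, unless P = NP.

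Section 2 defines the problem and reviews earlier work. Section 3 derives the convex approximation and the algorithm. The matching lower bounds are in Section 4. We evaluate $\rho$ in Section 5 and conclude in Section 6.

## 2 The Non-convexity of the Bayes Error

We work in the whitened space. Class $i$ has known distribution $N(\mu_i,\mathbf I)$ in $\mathbb R^p$ and prior $\pi_i>0$. We call $\pi_{\max}/\pi_{\min}$ the *imbalance*. For $\mathbf a\ge0$, let $D(\mathbf a)=\sum_i a_i-\max_i a_i$. Unit-variance classes on a line, with means $\eta_i$, have Bayes error

$$F(\eta)=\int D\big(\pi_1\phi(x-\eta_1),\dots,\pi_C\phi(x-\eta_C)\big)\,dx .$$

The error of a unit vector $\mathbf v$ is therefore $g(\mathbf v)=F(\mathbf v^T\mu_1,\dots,\mathbf v^T\mu_C)$. We use this formula to define $g$ for all $\mathbf v$. After renumbering the classes, an order defines the convex regions

$$\mathcal A=\{\mathbf v:\ \mathbf v^T\mu_1\le\dots\le\mathbf v^T\mu_C\},\qquad \mathcal B=\{\mathbf v\in\mathcal A:\ \|\mathbf v\|\le1\}.$$

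We assume $\mathcal A\ne\{\mathbf 0\}$. Shrinking $\mathbf v$ amounts to shrinking the observation and adding independent noise, which cannot lower the error. Hence, as in [9], we may minimize over $\mathcal B$ instead of over its unit vectors.

We will need three elementary facts. First,

$$\sum_i\min(a_i,a_{i+1})\ \le\ D(\mathbf a)\ \le\ \sum_{i<j}\min(a_i,a_j), \tag{2}$$

with equality on the left when $\mathbf a$ is unimodal. For the left side, bound each minimum by the entry farther from a fixed largest entry. For the right side, keep only the pairs containing that largest entry.

Second, let $\eta,\eta'$ be nondecreasing sequences with consecutive gaps $\delta_i,\delta_i'$. Then

$$|F(\eta)-F(\eta')|\le\pi_{\max}\sum_i|\delta_i-\delta_i'| . \tag{3}$$

To see this, put $f_i^-(x)=\max_{k\le i}\pi_k\phi(x-\eta_k)$ and $f_i^+(x)=\max_{k>i}\pi_k\phi(x-\eta_k)$. The ratio $f_i^-/f_i^+$ is nonincreasing in $x$. After gap $i$ is widened by $h$, the accuracy is therefore $\sup_t\{\int_{-\infty}^tf_i^-+\int_{t-h}^\infty f_i^+\}$, which has changed by at most $h\pi_{\max}$.

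Third, for $r\ge1$ write $L=\ln r$, $t=\delta/2+L/\delta$ and $z=\delta/2-L/\delta$. Since $r\phi(t)=\phi(z)$,

$$\frac{\partial e_r}{\partial\delta}=-\phi(z),\qquad \frac{\partial e_r}{\partial L}=r\Phi(-t). \tag{4}$$

In particular, $e_r$ is decreasing and 1-Lipschitz. It is concave up to $\delta=\sqrt{2L}$ and convex afterwards. From $e_r(\delta)=\int\min(r\phi(x),\phi(x-\delta))\,dx$ we also get $e_1\le e_r\le re_1$ and $e_r(\delta)\le\sqrt r\exp(-\delta^2/8)$.

The concave part matters already for three classes in the plane. Take means $(-M,0)$, $(0,0)$, $(0,M)$ and priors proportional to $(1,\kappa,1)$, with any $\kappa>1$. All directions $(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$ share one order, and the equality case of (2) gives

$$(\kappa+2)\,g=e_\kappa(M\cos\theta)+e_\kappa(M\sin\theta).$$

At $\theta=0$ the first term grows quadratically, while by (4) the second is flat to all orders. Thus $\theta=0$ is a strict local minimum, with error above $1/(\kappa+2)$. Yet the error at $\theta=\pi/4$ tends to zero as $M\to\infty$. A local search within one order can therefore be off by an arbitrarily large factor.

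For equal priors, Geisser [7] expressed $F$ as a sum over neighboring classes. Schervish [14] studied the three-class problem, and Hamsici and Martinez [9] used Geisser's formula to treat any $C$. With unequal priors, a class can be hidden entirely by the others, and the sum over neighbors no longer equals the error. Garber and Djouadi [6] bound the multiclass error by pairwise errors, and Loog et al. [12] use pairwise terms to weight the LDA criterion. Running the method of [9] as if the priors were equal guarantees a factor $\kappa$, because $D$ is monotone and homogeneous. We are not aware of an earlier sharp guarantee, or of a lower bound, for the fixed-order problem.

In optimization, Udell and Boyd [15] study separable nonconvex objectives under linear constraints. They replace each term by its convex envelope, obtain additive guarantees, and note that such problems are NP-hard in general. Our objective is not separable, so their method does not apply directly. Karnin et al. [11] prove hardness for a related margin problem. Their problem becomes convex once the sides of the points are known, whereas ours stays hard after the order is revealed.

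## 3 The Best Convex Approximation

Our first result extends Theorem 1 of [9], which is the case $\kappa=1$.

**Theorem 1.** *Consider $C$ homoscedastic Gaussian classes with imbalance at most $\kappa$, and fix an order with region $\mathcal A$. There is a convex function $G$ on $\mathcal A$ such that $G\le g\le\rho(\kappa)\,G$.*

We begin with two classes.

**Lemma 1.** *For each $r\ge1$ there is a differentiable convex function $\hat e_r$ on $[0,\infty)$ with $\hat e_r\le e_r\le\rho(r)\hat e_r$. The function $\rho$ is nondecreasing, $\rho(1)=1$, and $1<\rho(r)\le r$ for $r>1$.*

*Proof.* The function $e_1$ is convex, so we take $\hat e_1=e_1$. Together with $e_1\le e_r\le re_1$, this convexity gives $\rho(r)\le r$. Letting $\theta\to1$ in (1) gives $\rho(r)\ge1$.

Let $r>1$. The quotient $(1-e_r(\delta))/\delta$ is the running average of $\phi(z)$. It attains its maximum $m=m(r)$ at a point $\delta^*>\sqrt{2L}$, where $\phi(z)=m$. Define $\hat e_r(\delta)=1-m\delta$ for $\delta\le\delta^*$, and $\hat e_r=e_r$ afterwards. This function is positive, differentiable, convex and at most $e_r$. By convexity, the denominator in (1) is at least $\hat e_r(\theta\delta)$, with equality for $\delta=\delta^*$. Hence

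$$\rho(r)=\max_{\delta\ge0}\ e_r(\delta)/\hat e_r(\delta). \tag{5}$$

This exceeds $1$ because $e_r'(0^+)=0>-m$.

For monotonicity, define $\delta_y$ by $e_r(\delta_y)=y$, for $0<y<1$. Then

$$\rho(r)=\sup_{0<y'<y<1}\ \frac{y}{1-(1-y')\,\delta_y/\delta_{y'}} .$$

The Normal hazard rate $\chi(t)=\phi(t)/\Phi(-t)$ satisfies the standard inequalities $\chi(t)>t$ and $0<\chi'<1$. By (4), $\partial_L\ln\delta_y$ equals $1/(\delta\chi(t))$ at $\delta=\delta_y$. Moreover,

$$\partial_\delta\big(\delta\chi(t)\big)=\chi(t)+z\chi'(t)>t-|z|\ge0 .$$

Since $\delta_y<\delta_{y'}$, the ratio $\delta_y/\delta_{y'}$ increases with $L$. So does every term of the supremum. □

The next lemma takes the place of Geisser's formula. It shows that the multiclass error is exactly a maximum of nonnegative combinations of two-class errors, none more imbalanced than the original problem.

**Lemma 2.** *Let $\eta^\circ$ be nondecreasing. There are weights $W_k\in[\pi_k,\pi_{\max}]$ and coefficients $\alpha_{kl}\ge0$ such that, for all $\eta$,*

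$$F(\eta)\ \ge\ \sum_{k<l}\alpha_{kl}\int\min\big(W_k\phi(x-\eta_k),\,W_l\phi(x-\eta_l)\big)\,dx, \tag{6}$$

*with equality at $\eta=\eta^\circ$.*

*Proof.* We raise the weight of each hidden class until it is about to become visible. Let $H$ be the least concave function on $[\eta^\circ_1,\eta^\circ_C]$ with $H(\eta^\circ_j)\ge\ln\pi_j-(\eta_j^\circ)^2/2$ for all $j$. Set

$$W_k=\exp\big(H(\eta_k^\circ)+(\eta_k^\circ)^2/2\big),\qquad q_k=\pi_k/W_k .$$

Clearly $W_k\ge\pi_k$. The concave function $y\mapsto\ln\pi_{\max}-y^2/2$ satisfies the constraints on $H$, so $W_k\le\pi_{\max}$.

For $0<\theta\le1$, let $S_\theta=\{k:q_k\ge\theta\}$. Let $\alpha_{kl}$ be the measure of the set of $\theta$ for which $k$ and $l$ are consecutive members of $S_\theta$. Explicitly,

$$\alpha_{kl}=\Big(\min(q_k,q_l)-\max_{k<j<l}q_j\Big)_+ ,$$

where an empty maximum is $0$.

Fix $x$ and $\eta$, and put $a_k=W_k\phi(x-\eta_k)$. Let $\mathbf a^\theta$ be $\mathbf a$ with the entries outside $S_\theta$ set to zero. The vector $\int_0^1\mathbf a^\theta d\theta$ has entries $\pi_k\phi(x-\eta_k)$. The concavity of $D$, followed by (2) on each $S_\theta$, gives

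$$D\Big(\int_0^1\mathbf a^\theta d\theta\Big)\ \ge\ \int_0^1D(\mathbf a^\theta)\,d\theta\ \ge\ \sum_{k<l}\alpha_{kl}\min(a_k,a_l). \tag{7}$$

Integration over $x$ proves (6).

Now let $\eta=\eta^\circ$, so that $a_k=\phi(x)\exp(H(\eta_k^\circ)+x\eta^\circ_k)$. Since $H(y)+xy$ is concave in $y$, every subsequence of $\mathbf a$ is unimodal. The second inequality in (7) is thus an equality.

Next, let $j$ maximize $\ln\pi_j-(\eta^\circ_j)^2/2+x\eta^\circ_j$, and call the maximum $c$. The affine function $y\mapsto c-xy$ satisfies the constraints on $H$, so $H(y)+xy\le c$. Hence, for all $k$,

$$a_k\le\phi(x)\exp(c)=\pi_j\phi(x-\eta_j^\circ)\le a_j .$$

Taking $k=j$ shows that $q_j=1$. Thus $j$ lies in every $S_\theta$, and each $\mathbf a^\theta$ has its largest entry at $j$. The first inequality in (7) is then an equality too. □

The left side of (2), which we applied to each $S_\theta$, is the path case of Hunter's tree bound [10]. Raising the weights and averaging over the nested sets is what makes this bound exact.

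*Proof of Theorem 1.* For $\mathbf u\in\mathcal A$, apply Lemma 2 with $\eta_k^\circ=\mathbf u^T\mu_k$. Let $r_{kl}=\max(W_k/W_l,W_l/W_k)$, which is at most $\kappa$, and define

$$G_{\mathbf u}(\mathbf v)=\sum_{k<l}\alpha_{kl}\min(W_k,W_l)\ \hat e_{r_{kl}}\big(\mathbf v^T(\mu_l-\mu_k)\big).$$

This function is convex on $\mathcal A$. By Lemmas 1 and 2,

$$G_{\mathbf u}\le g\ \text{ on }\mathcal A,\qquad G_{\mathbf u}(\mathbf u)\ge g(\mathbf u)/\rho(\kappa). \tag{8}$$

Take $G=\sup_{\mathbf u}G_{\mathbf u}$. □

There is no need to evaluate this supremum. The functions $G_{\mathbf u}$ provide cutting planes directly.

> **Algorithm 1** Fixed order, arbitrary priors
>
> Start the ellipsoid method in the linear span of $\mathcal A$, with an ellipsoid containing $\mathcal B$.
>
> **for** each successive center $\mathbf u$ **do**
> - If $\mathbf u\notin\mathcal B$, cut with a violated constraint.
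> - Otherwise, record $\mathbf u$ and keep the half-space $\nabla G_{\mathbf u}(\mathbf u)^T(\mathbf v-\mathbf u)\le0$.
>
> **end for**
>
> Return the recorded center with the smallest error.

**Theorem 2.** *Given rational whitened means, rational priors of imbalance $\kappa$, an order, and $0<\varepsilon<1$, Algorithm 1 finds $\mathbf v\in\mathcal B$ with*

$$g(\mathbf v)\le\rho(\kappa)\min_{\mathcal B}g+\varepsilon$$

*in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Let $\varepsilon'=\varepsilon/(3\kappa)$, and let $\mathbf v^*$ be a minimizer. Linear programming gives a rational basis of the span of $\mathcal A$ and a relative interior point. In these coordinates, $\mathcal B$ contains a ball of radius $2^{-\mathrm{poly}}$ and lies in one of radius $2^{\mathrm{poly}}$. By (3), we have $g\le g(\mathbf v^*)+\varepsilon'$ on $\mathcal B'=(1-\beta)\mathbf v^*+\beta\mathcal B$, for some $\beta=2^{-\mathrm{poly}}$.

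Both $g(\mathbf u)$ and $\nabla G_{\mathbf u}(\mathbf u)$ can be computed within $\varepsilon'/2$ in polynomial time. Each value of $H$ is a maximum over $O(C^2)$ chords, and $g(\mathbf u)$ is given by (6). Further, $\hat e_r'(\delta)=-\min\{m(r),\phi(z_+)\}$, with $m(1)=\phi(0)$ and with $z_+=0$ at $\delta=0$. The number $m(r)$ is found by bisection. We round the gradient so that it is nonzero on the span of $\mathcal A$.

Suppose $\mathbf v\in\mathcal B$ is discarded at a recorded center $\mathbf u$. Since $\|\mathbf v-\mathbf u\|\le2$, convexity and (8) give

$$g(\mathbf v)\ge G_{\mathbf u}(\mathbf v)\ge G_{\mathbf u}(\mathbf u)-\varepsilon'\ge g(\mathbf u)/\rho(\kappa)-\varepsilon' .$$

In polynomial time, the ellipsoid method reduces the surviving volume below any prescribed $2^{-\mathrm{poly}}$ [8, Chapter 3]. Hence some point of $\mathcal B'$ is discarded, and this must happen at a recorded center. That center satisfies $g(\mathbf u)\le\rho(\kappa)(g(\mathbf v^*)+2\varepsilon')$. The final selection loses at most $\varepsilon'$ more, and $(2\rho(\kappa)+1)\varepsilon'\le\varepsilon$. □

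Running Algorithm 1 on each of the at most $C!/2$ orders, as in [9], gives the same guarantee over all directions.

## 4 Lower Bounds

There are two natural ways to try to improve on $\rho(\kappa)$. One is to divide each order into a few smaller convex regions. The other is to use a different kind of algorithm. We now rule out the first unconditionally, and the second in polynomial time unless P = NP.

### 4.1 Paired classes

Throughout this section, fix $\kappa>1$ and $1<\lambda<\rho(\kappa)$. The denominator of (1) is the mean of $e_\kappa$ under a distribution on $\{0,\delta\}$ with mean $\theta\delta$. By continuity, we can therefore choose a rational $r\in(1,\kappa]$ and positive rationals $d_1,\dots,d_J$, with average $\bar d$, such that

$$b>\lambda a,\qquad\text{where }\ b=e_r(\bar d),\quad a=\frac1J\sum_je_r(d_j). \tag{9}$$

Necessarily $J\ge2$. Put $d=\max(1,d_1,\dots,d_J)$.

A class mean can be specified by the linear form $\mathbf v\mapsto\mathbf v^T\mu$. Given linear forms $s,\Delta_1,\dots,\Delta_P$ and a number $K$, we define $P$ pairs of classes. Pair $j$ has projected means $jKs$ and $jKs+\Delta_j$. Its priors are $r/Z$ and $1/Z$, where $Z=(r+1)P$. The order is the one in which the classes have just been listed. By (2),

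$$Zg(\mathbf v)\ge\sum_je_r(|\Delta_j|)\qquad\text{for all }\mathbf v. \tag{10}$$

If $s\ge1/2$ and all $\Delta_j\in[0,K/4]$, classes in different pairs are at least $K/4$ apart. In this case (2) also gives

$$Zg(\mathbf v)\le\sum_je_r(\Delta_j)+2rP^2\exp(-K^2/128). \tag{11}$$

### 4.2 The number of convex regions

Call a convex subset of $\mathcal B$ *$\lambda$-good* if $G\le g\le\lambda G$ on it for some convex $G$. Let $N(C,\kappa,\lambda)$ be the least number of $\lambda$-good sets that suffices to cover $\mathcal B$ in every $C$-class problem of imbalance at most $\kappa$, in any dimension. Theorem 1 says that one set suffices for the factor $\rho(\kappa)$. Below that factor, the number is exponential.

**Theorem 3.** *For fixed $\kappa>1$ and $1<\lambda<\rho(\kappa)$, we have $N(C,\kappa,\lambda)=2^{\Theta(C)}$ as $C\to\infty$.*

*Proof.* For the lower bound, choose $\gamma>0$ with $c=b-\lambda(a+2\gamma)>0$. Use $n=\lfloor C/2\rfloor$ pairs in $\mathbb R^{n+1}$, with $s=v_0$ and $\Delta_j=2nd\,v_j$. If $C$ is odd, add a class of weight $1$ at $(n+1)Ks$. This changes only $Z$ and the coefficient of the last term in (11). Take $K\ge4d$ so large that this term is at most $\gamma n$. We identify each $\Delta\in[0,d]^n$ with the corresponding vector having $v_0=1/2$, which lies in $\mathcal B$.

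Draw the $\Delta_j$ independently and uniformly from the list $d_1,\dots,d_J$. For large $n$, (11) and the law of large numbers give $Zg\le(a+2\gamma)n$ with probability at least $1/2$. If $N$ good sets cover $\mathcal B$, one of them contains a set $\Omega$ of such outcomes with probability at least $1/(2N)$. By convexity it also contains $\bar\Delta=E[\Delta\mid\Omega]$. Using (10) on the left and Jensen's inequality for $G$ on the right,

$$nb-\sum_j|\bar\Delta_j-\bar d|\ \le\ Zg(\bar\Delta)\ \le\ \lambda(a+2\gamma)n .$$

Thus $\sum_j|\bar\Delta_j-\bar d|\ge cn$. Let $\xi_j$ be the sign of $\bar\Delta_j-\bar d$. For $\nu>0$, Jensen's inequality and Hoeffding's lemma give

$$\exp(\nu cn)\le E\Big[\exp\Big(\nu\sum_j\xi_j(\Delta_j-\bar d)\Big)\,\Big|\,\Omega\Big]\le2N\exp(\nu^2d^2n/8).$$

With $\nu=4c/d^2$, we obtain $2N\ge\exp(2c^2n/d^2)$.

For the upper bound, let $T=\sqrt{2\ln\kappa}$ and divide $[0,T]$ into equal intervals of length at most $h$. Assign each of the $C-1$ consecutive gaps to one of these intervals (a *small* gap) or to $[T,\infty)$ (a *large* gap). This covers $\mathcal B$ by $(\lceil T/h\rceil+1)^{C-1}$ convex cells.

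On a cell, let $\tilde g$ be the error obtained by freezing each small gap at the left end of its interval. If there are $k$ small gaps, then $|g-\tilde g|\le kh\pi_{\max}$ by (3), and $g\ge k\pi_{\min}e_1(T)$ by (2). So $|g-\tilde g|\le\beta g$ with $\beta=\kappa h/e_1(T)$. Choose $h$ so that $(1+\beta)/(1-\beta)=\lambda$. Then $G=\tilde g/(1+\beta)$ satisfies $G\le g\le\lambda G$.

It remains to show that $\tilde g$ is convex. The large gaps divide the classes into rigid groups. At a large gap $i$, the ratio $f_i^-/f_i^+$ is at least $1$ at $\eta_i$ and at most $1$ at $\eta_{i+1}$, because $\exp(T^2/2)=\kappa$. The Bayes rule therefore passes from one group to the next at a threshold $t_i\in[\eta_i,\eta_{i+1}]$.

For any such thresholds, integrate the maximum of each group's weighted densities between the thresholds on its two sides, and add the results. The largest value of this sum is $1-\tilde g$. Each integrand has a fixed shape and decreases outward from the extreme means of its group. The sum is thus a constant plus concave functions of the nonnegative quantities $t_i-\eta_i$ and $\eta_{i+1}-t_i$. Maximizing over the thresholds leaves a concave function of the large gaps, which are linear in $\mathbf v$. □

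### 4.3 Hardness when the order is known

**Theorem 4.** *Fix $\kappa>1$ and $1<\lambda<\rho(\kappa)$. Given rational whitened means, rational priors of imbalance at most $\kappa$, an order, and a rational $\tau$, it is NP-hard to distinguish*

$$\min_{\mathcal B}g\le\tau\qquad\text{from}\qquad\min_{\mathcal B}g>\lambda\tau .$$

*Here $C$ and $p$ are part of the input. For a constant $\tau_0=\tau_0(\kappa,\lambda)>0$, this remains true under either one of the following restrictions:*

*(a) $\tau\ge\tau_0$;*

*(b) $\tau\ge\tau_0/C$, and every minimizer of $g$ over the whole unit sphere lies in $\mathcal A$ or $-\mathcal A$.*

Part (a) excludes a sufficiently small constant additive error as well. Part (b) shows that the factor $\rho(\kappa)$ cannot be improved even by an algorithm that is told the Bayes optimal order and may return any direction.

We reduce from Label Cover. An instance is a bipartite graph $(V,E)$ without isolated vertices, with a map $\psi_{uw}:[R]\to[R]$ on each edge $(u,w)$. A labeling $\ell:V\to[R]$ satisfies the edge if $\psi_{uw}(\ell_u)=\ell_w$. The PCP and parallel repetition theorems [2, 13] give the following.

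*For every $\gamma>0$ there is a constant $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\gamma$ of them.*

The encoding of labels by linear equations below follows Arora et al. [1]. Our test pairs play the role of the partition systems of Feige [5], which Barman et al. [3] adapted to obtain tight ratios for concave coverage problems. The additional task here is to make the Bayes error itself enforce the order.

*Proof.* Choose a rational $\gamma\in(0,1/2)$ such that

$$\gamma d\le\min_jd_j,\qquad \lambda(a+2d\gamma)<b-d\sqrt{2\gamma}. \tag{12}$$

This is possible by (9). Take a Label Cover instance for this $\gamma$, and put $\zeta=\gamma/(6R)$ and $\beta=\gamma/|V|$.

*Construction.* Consider the following equations, for all vertices $u$, edges $(u,w)$ and labels $j$:

$$\sum_ix_u(i)=s,\qquad x_w(j)=\sum_{i:\ \psi_{uw}(i)=j}x_u(i). \tag{13}$$

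A labeling that satisfies all edges gives a 0/1 solution with $s=1$. We may assume that some nonnegative solution with $s=1$ exists, since otherwise linear programming decides the instance.

Let $\mathcal U\subseteq\mathbb R^{1+R|V|}$ be the subspace of vectors $(s,\beta x)$ for which (13) holds. For any $\mathbf v$, define $s$ and $x$ by writing its orthogonal projection onto $\mathcal U$ as $(s,\beta x)$. These are rational linear forms in $\mathbf v$, computable in polynomial time, and they always satisfy (13). If $\|\mathbf v\|\le1$, then $|s|\le1$ and $|x_u(i)|\le1/\beta$.

We apply Section 4.1 with two kinds of pairs.

- *Test pairs.* For each edge $(u,w)$ and each map $\sigma:[R]\to[J]$, take $\Delta=\sum_jd_{\sigma(j)}x_w(j)$. There are $n=J^R|E|$ of these.
- *Guard pairs.* Take $\Delta=Ms$, and take $\Delta=M(x_u(i)+\zeta s)+ks$ for all $u$, $i$ and $k=0,\dots,k_0$.

For (a), let $k_0=0$ and use each guard once. For (b), let $k_0=\lceil M^2/\beta\rceil$ and use each guard $4n$ times. In both cases let $K=4(3M+k_0+2d)$. The number $P$ of pairs is polynomial in $M$ and the instance size. We can therefore choose a polynomially bounded integer $M$ with

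$$\sqrt r\,P\exp(-M^2\zeta^2/32)+2rP^2\exp(-K^2/128)\le\gamma n . \tag{14}$$

Finally, set $\tau=n(a+2d\gamma)/Z$.

*The region of the order.* We claim that

$$\mathcal A=\{\mathbf v:\ s\ge0,\ \ x_u(i)\ge-\zeta s\ \text{ for all }u,i\}. \tag{15}$$

In $\mathcal A$, the inequalities $0\le\Delta_1\le Ks$ and the guards with $k=0$ give these conditions. Conversely, the conditions imply $\|x_u\|_1\le(1+2R\zeta)s\le2s$. Every guard gap then lies in $[0,(3M+k_0)s]$. Every test gap is at most $2ds$ and at least $(\min_jd_j-R\zeta d)s\ge0$. Thus all gaps lie in $[0,Ks/4]$, which proves (15).

*Satisfiable instances.* Let $x^\circ$ be any nonnegative solution of (13) with $s=1$. The vector $\mathbf v^\circ=(1-\gamma)(1,\beta x^\circ)$ has squared norm at most $(1-\gamma)^2(1+\gamma^2)\le1$, so it lies in $\mathcal B$. Its guard gaps are at least $M\zeta/2$. By (11) and (14),

$$Zg(\mathbf v^\circ)\le\sum_{\text{tests}}e_r(\Delta)+\gamma n<2n . \tag{16}$$

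If $x^\circ$ comes from a labeling $\ell$ that satisfies all edges, the test gaps are $(1-\gamma)d_{\sigma(\ell_w)}$. Their average error is at most $a+d\gamma$. Since $d\ge1$, we get $g(\mathbf v^\circ)\le\tau$.

*Unsatisfiable instances.* Suppose no labeling satisfies more than a fraction $\gamma$ of the edges, and let $\mathbf v\in\mathcal B$. If $s=0$, then (13) and (15) give $x=0$, so $Zg(\mathbf v)\ge n>\lambda Z\tau$.

Otherwise, put $y=x/s$. Let $\tilde y_u$ be the positive part of $y_u$, normalized to a probability vector. By (15), $\|y_u-\tilde y_u\|_1\le2R\zeta=\gamma/3$. Since $(1+\gamma/3)^2-1\le\gamma$, equation (13) gives, on each edge,

$$\|y_w\|_2^2=\sum_iy_u(i)\,y_w(\psi_{uw}(i))\le\sum_i\tilde y_u(i)\,\tilde y_w(\psi_{uw}(i))+\gamma .$$

The last sum is the probability that the edge is satisfied when labels are drawn independently from the $\tilde y_u$. The average of $\|y_w\|_2^2$ over the edges is therefore at most $2\gamma$.

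For a uniformly random $\sigma$, the quantity $\Delta/s=\sum_jd_{\sigma(j)}y_w(j)$ has mean $\bar d$ and variance at most $d^2\|y_w\|_2^2$. Hence the average of $|\Delta/s-\bar d|$ over all tests is at most $d\sqrt{2\gamma}$. Since $0\le\Delta\le\Delta/s$, (10) and (12) yield

$$Zg(\mathbf v)\ge\sum_{\text{tests}}e_r(\Delta/s)\ge n\big(b-d\sqrt{2\gamma}\big)>\lambda Z\tau .$$

*The two restrictions.* Let $\tau_0=a/(3r+3)$. In case (a) there are $1+R|V|\le1+2R|E|\le2n$ guards, so $P\le3n$ and $\tau\ge\tau_0$.

In case (b), $Z=(r+1)C/2$ gives $\tau\ge\tau_0/C$. Let $\mathbf v$ minimize $g$ over the unit sphere. By (16), $Zg(\mathbf v)<2n$. Each guard occurs $4n$ times, and $e_r(1)\ge2\Phi(-1/2)>1/2$. By (10), no guard can have $|\Delta|\le1$. Replacing $\mathbf v$ by $-\mathbf v$ if necessary, we have $s>1/M$.

Suppose $x_u(i)+\zeta s<0$ for some $u,i$. The corresponding guard gaps start in $[-M/\beta,0)$ and grow with $k$ in steps of size $s\in(1/M,1]$. They are nonnegative by $k=k_0$, so one of them lies in $[0,1]$. This is a contradiction, and (15) gives $\mathbf v\in\mathcal A$. □

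## 5 The Size of the Factor

The factor $\rho(\kappa)$ grows very slowly. Table 1 lists some values, which are not used in any proof. At an imbalance of $1000$, the guarantee of Algorithm 1 is about $1.7$, while the bound for treating the priors as equal is $1000$.

| $\kappa$ | $1$ | $2$ | $10$ | $10^3$ | $10^6$ |
|---|---|---|---|---|---|
| $\rho(\kappa)$ | 1 | 1.15 | 1.35 | 1.70 | 2.05 |

Table 1: *Approximate values of the optimal factor, evaluated from (5).*

**Theorem 5.** *For all $\kappa\ge1$, $\rho(\kappa)\le\sqrt\kappa$. Moreover,*

$$\rho(\kappa)=1+\big(\tfrac12+o(1)\big)\ln\kappa\quad(\kappa\to1),\qquad \rho(\kappa)=(1+o(1))\sqrt{\frac{2\ln\kappa}{\ln\ln\kappa}}\quad(\kappa\to\infty).$$

*Proof.* Let $L=\ln\kappa$. We have $\phi(z)=\sqrt\kappa\,\phi(\delta/2)\exp(-L^2/(2\delta^2))$. Integrating (4) from $\delta$ to infinity gives

$$0\le\sqrt\kappa\,e_1(\delta)-e_\kappa(\delta)\le\sqrt\kappa\,L^2/\delta .$$

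Since $e_1\le e_\kappa$ and $e_1$ is convex, $\rho(\kappa)\le\sqrt\kappa$.

As $L\to0$, take $\delta=L^{1/2}$ and $\theta=L^{1/4}$ in (1). The numerator is $\sqrt\kappa\,e_1(\theta\delta)-O(L^{5/4})$. Because $e_1(\delta)=1-\phi(0)\delta+O(\delta^3)$, the denominator is at most $e_1(\theta\delta)+O(L^{5/4})$. Thus $\rho(\kappa)=\sqrt\kappa-O(L^{5/4})$.

As $L\to\infty$, put $T=\sqrt{2L}$ and $\omega=\sqrt{2\ln T}\sim\sqrt{\ln\ln\kappa}$. We have

$$z=\frac{(\delta-T)(\delta+T)}{2\delta},\qquad \Phi(-z)\le e_\kappa(\delta)\le\Phi(-z)+\frac{\phi(z)}{T},$$

where the last inequality uses $t\ge T$. Hence $e_\kappa(T+\omega)=O(1/T)$ and $e_\kappa(T-\sqrt\omega)\to1$. Taking $\delta=T+\omega$ and $\theta\delta=T-\sqrt\omega$ in (1) gives $\rho(\kappa)\ge(1-o(1))T/\omega$.

For the reverse bound, use the notation of Lemma 1. Evaluating the running average at $T+\omega$ shows that $m\ge(1-o(1))/T$, while $m\le1/\delta^*\le1/T$. Since $\phi(z(\delta^*))=m$, we get $\delta^*-T\ge z(\delta^*)\sim\omega$. On $[0,T]$, therefore, $\hat e_\kappa\ge m(\delta^*-T)\ge(1-o(1))\omega/T$, while $e_\kappa\le1$. On $[T,\delta^*]$, the ratio of the convex function $e_\kappa$ to the positive affine function $\hat e_\kappa$ is largest at an endpoint. From $\delta^*$ on, the ratio is $1$. The result follows from (5). □

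In particular, with unrestricted priors, every constant factor is NP-hard to attain, even when the optimal order is known.

## 6 Conclusions

We have determined how far the convexity theorem of Hamsici and Martinez extends to unequal priors. For homoscedastic Gaussian classes projected onto a line, the answer is the two-class quantity $\rho(\kappa)$. Theorems 1 and 2 attain this factor with one convex region per order, using an exact representation of the multiclass error by pairwise errors. Theorems 3 and 4 show that any smaller fixed factor requires exponentially many regions and is NP-hard, even with the optimal order in hand.

Our lower bounds use a growing number of classes and dimensions, so they do not preclude solving small problems exactly. We have not determined the corresponding thresholds for several features or for unequal covariance matrices. For the latter, the two-class linear theory of Anderson and Bahadur [4] would be a natural starting point.
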